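# Ordinal Bilevel Optimization: Optimal Rates from Preferences Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that smooth bilevel problems with a strongly convex inner level can be solved from *ordinal* feedback as fast as from numerical feedback, up to logarithmic factors. In our weakest model, the leader says which of two outcomes it prefers, and the follower says which of two responses it prefers. Our algorithm needs no Lipschitz or strong convexity constant. After $T$ iterations, its error is $\mathcal O(1/T^2)$ for a convex outer objective, and its average squared hypergradient norm is $\mathcal O(1/T)$ for a non-convex one.

Let $m$ and $d$ be the outer and inner dimensions, and let $\kappa$ be the inner condition number. Up to logarithms, an iteration costs $m+d\sqrt\kappa$ comparisons. The cost falls to $m+\sqrt\kappa$ queries with partial gradient directions, and to $\sqrt\kappa$ with full gradient directions. In high dimension, we prove matching lower bounds in all three models, even for deterministic methods that receive the exact values and gradients.

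## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathcal X}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y), \tag{BiOpt}
$$

where $\mathcal X\subseteq\mathbb R^m$ is closed and convex. It describes a Stackelberg game in which a leader with cost $f$ moves first and a follower with cost $g$ responds.

The paper *Adaptive Bilevel Optimization* (ABO) solves (BiOpt) without knowing its Lipschitz constants. Its step-sizes accumulate gradient magnitudes and require the inner strong convexity modulus. It closes by asking for an accelerated adaptive method.

There is a deeper reason to avoid these constants: the game does not determine them. Composing $f$ and $g$ with strictly increasing functions preserves every best response and every solution, but changes all values, gradient norms and regularity constants. This suggests a stronger form of adaptivity:

*Can (BiOpt) be solved at the optimal rate using only the preferences of the two players?*

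We prove that it can, and we determine the number of queries required up to logarithmic factors.

**Related work on bilevel optimization.** Ghadimi & Wang (2018) analyze methods based on implicit differentiation, and Yang et al. (2024) give tuning-free versions. Penalty methods avoid second derivatives by combining $f$ and $g$ with a large weight (Kwon et al., 2023; Chen et al., 2025). Existing zeroth-order methods use numerical costs (Maheshwari et al., 2023; Aghasi et al., 2025). Chen et al. (2026) prove first-order lower bounds with nested chains, and our hard instances build on that construction.

**Related work on ordinal feedback.** Gradient directions can be estimated from comparisons (Zhang & Li, 2024; Scheinberg & Xiong, 2026). Single-level acceleration from comparisons is also known (Lobanov et al., 2024; Richtárik & Mahran, 2026; arXiv:2612.48260). Barakat (2026) studies preference feedback in simultaneous games. We know of no earlier optimal complexity result for ordinal feedback at both levels of (BiOpt).

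**Contributions.**

- We recover the direction of $\nabla\Phi$ from preferences using two inner solves. The two dimensions enter the cost additively, and they disappear when full gradient directions are available.
- We obtain an adaptive method with the optimal outer rates. In the convex case it is accelerated and allows constraints and non-Euclidean geometry.
- We prove matching lower bounds against the corresponding numerical oracles. In particular, this determines the deterministic high-dimensional complexity of bilevel optimization from exact function values, up to logarithms.

## 2 Problem setup and preliminaries

Both objectives are defined on $\mathbb R^m\times\mathbb R^d$ and may be queried anywhere. Unmarked norms are Euclidean. We use the standard regularity conditions, with $g$ rescaled to have strong convexity modulus one. The constants $\ell,\kappa\ge1$ are unknown to the algorithm.

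**Assumption 1.** The gradient $\nabla f$ is $\ell$-Lipschitz, and $\|\nabla_yf\|\le\ell$.

**Assumption 2.** The function $g$ is twice continuously differentiable, $I\preceq\nabla^2_{yy}g\preceq\kappa I$, and $\|\nabla^2_{xy}g\|\le\ell$. Both $\nabla^2_{yy}g$ and $\nabla^2_{xy}g$ are $\ell$-Lipschitz.

Fix a starting point $x_\circ\in\mathcal X$. We treat two cases.

- **Convex case.** The set $\mathcal X$ is compact, and $\Phi$ is convex and $L$-smooth on $\mathcal X$ in a norm $\|\cdot\|_{\mathcal X}$. We are given a continuously differentiable function $h$ that is 1-strongly convex in this norm. Its Bregman divergence $D(u,z)=h(u)-h(z)-\langle\nabla h(z),u-z\rangle$ is at most a known $\Theta>0$ on $\mathcal X\times\mathcal X$.
- **Non-convex case.** Here $\mathcal X=\mathbb R^m$, $\Phi$ is $L$-smooth, and $\Phi(x_\circ)-\inf\Phi\le\Delta$.

The constant $L$ is the actual smoothness of $\Phi$. It can be much smaller than the worst-case bound computed from $\ell$ and $\kappa$.

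**The oracle model.** A *comparison* returns one of

$$
\operatorname{sign}\big(f(x,y)-f(x',y')\big),\qquad \operatorname{sign}\big(g(x,y)-g(x,y')\big).
$$

Thus the follower only compares responses to the same action. The *direction* of a vector is its normalization, with the zero vector mapped to zero. We consider three models, each with a numerical counterpart and a cost $W$.

| Model | Ordinal queries | Numerical counterpart | $W$ |
|---|---|---|---|
| (C) | comparisons | $f,\ g$ | $m+d\sqrt\kappa$ |
| (P) | also the directions of $\nabla f$ and $\nabla_yg$ | $f,\ g,\ \nabla f,\ \nabla_yg$ | $m+\sqrt\kappa$ |
| (N) | also the direction of $\nabla g$ | $f,\ g,\ \nabla f,\ \nabla g$ | $\sqrt\kappa$ |

Our guarantees hold simultaneously for every pair $(f,g)$ that satisfies the assumptions and produces the observed answers. In model (C), the players' actual costs may therefore be $\chi_1(f(x,y))$ and $\chi_2(x,g(x,y))$, for arbitrary strictly increasing $\chi_1$ and $\chi_2(x,\cdot)$. These costs need not be convex or even continuous.

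## 3 Numerical hypergradients and their limitation

Fix $x$, and write $H=\nabla^2_{yy}g$ and $B=\nabla^2_{xy}g\in\mathbb R^{m\times d}$, both evaluated at $(x,y^*(x))$. The implicit function theorem shows that $y^*$ is $\ell$-Lipschitz and that

$$
\nabla\Phi(x)=\nabla_xf-BH^{-1}\nabla_yf. \tag{HyperGrad}
$$

Implicit differentiation evaluates this formula using second derivatives. Penalty methods approximate it by minimizing $g+f/\lambda$ for a large $\lambda$.

**Limitation under ordinal feedback.** Neither operation is available, since two preference orders cannot be added. One could apply a single-level comparison method to $\Phi$ and solve the inner problem for every comparison. Estimating one direction would then take about $m$ inner solves, or $md\sqrt\kappa$ comparisons. Moreover, the usual adaptive step-sizes and inner stopping rules depend on gradient norms, which are not observed.

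## 4 Ordinal Bilevel Mirror Descent

**A step-size that ignores scale.** Both levels use the following routine. It receives vectors that point approximately along the gradient of a convex function.

> **Algorithm 1: $\mathrm{LogMD}$, with $T$ iterations on $\mathcal X$**
>
> Obtain a direction $p$ at any point of $\mathcal X$. Set $x_0=z_0\in\arg\min_{u\in\mathcal X}\langle p,u\rangle$.
>
> For $k=0,\dots,T-1$:
>
> 1. Set $\tau_k=6/(k+24)$ and $w_k=(1-\tau_k)x_k+\tau_kz_k$.
> 2. Obtain a direction $p_k$ at $w_k$. If $\max_{u\in\mathcal X}\langle p_k,w_k-u\rangle=0$, return $w_k$.
> 3. Set $z_{k+1}=\arg\min_{z\in\mathcal X}\{D(z,z_k)-3\tau_k\Theta\log\langle p_k,w_k-z\rangle\}$.
> 4. Set $x_{k+1}=(1-\tau_k)x_k+\tau_kz_{k+1}$.
>
> Return $x_T$.

Here $-\log t=+\infty$ for $t\le0$. Rescaling $p_k$ only adds a constant in step 3, so its magnitude is irrelevant. The three sequences follow Auslender & Teboulle (2006), and the logarithm of a cut is familiar from analytic center methods (Nesterov, 1995).

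**Directions.** Let $\varphi$ have a $\Lambda$-Lipschitz gradient on an $n$-dimensional affine space. The routine $\mathrm{Dir}(\varphi,y,r,\xi)$ returns a unit vector $p$ such that

$$
\|\nabla\varphi(y)-cp\|\le\xi\big(\|\nabla\varphi(y)\|+\Lambda r\big)\quad\text{for some }c\ge0. \tag{1}
$$

It does not need $\Lambda$. It costs one direction query or $\mathcal O(n\log(2n/\xi))$ comparisons (Lemma B.1).

**The inner loop.** Say that $(y,\rho)$ *passes* if $\varphi(y-\rho p)\ge\varphi(y)$ for $p=\mathrm{Dir}(\varphi,y,\rho,1/4)$. This test replaces the gradient norm in a guess-and-check restart scheme, in the spirit of Lan et al. (2023).

> **Algorithm 2: $\mathrm{Solve}(\varphi,y_0,\rho)$**
>
> Let $\rho_0$ be the first of $1,2,4,\dots$ for which $(y_0,\rho_0)$ passes.
>
> For $S=2,4,8,\dots$:
>
> 1. Set $y=y_0$ and $r=S^2\rho_0$.
> 2. While $r>\rho/S^2$, run $S$ iterations of Euclidean LogMD on the ball with center $y$ and radius $r$. Use $\Theta=2r^2$ and the directions $\mathrm{Dir}(\varphi,\cdot,r,S^{-2})$. Replace $y$ by the output and halve $r$.
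> 3. If $(y,\rho)$ passes, return $y$.

**Reducing the follower to one dimension.** Let $a$ be the direction of $\nabla_yf$. The unknown part of (HyperGrad) is $b^*=-BH^{-1}a$. Define

$$
\lambda=\langle a,H^{-1}a\rangle^{-1},\qquad v^*=\lambda H^{-1}a .
$$

Then

$$
\langle a,v^*\rangle=1,\qquad \langle v^*,Hv^*\rangle=\lambda,\qquad b^*=-Bv^*/\lambda. \tag{2}
$$

These identities have two consequences, both to first order in $r$.

1. If the follower must choose from the hyperplane $\langle a,y-y^*(x)\rangle=r$, it picks $y^*(x)+rv^*$. One more inner solve therefore reveals $v^*$.
2. If the leader moves to $x+ru$ and the follower must choose from the line $y^*(x)+\mathbb Rv^*$, it picks $y^*(x)+r\langle b^*,u\rangle v^*$. One scalar search therefore reveals a coordinate of $b^*$.

Perturbing the inner solution to obtain a derivative also underlies equilibrium propagation (Scellier & Bengio, 2017) and penalty methods. Here the perturbation restricts the follower's choices, so it needs no numerical costs.

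> **Algorithm 3: $\mathrm{HyperDir}(x,\xi)$**
>
> Put $r=\xi$ in model (N), and $r=\xi/\sqrt m$ otherwise.
>
> 1. Compute $\bar y=\mathrm{Solve}(g(x,\cdot),0,r^2)$.
> 2. Compute $(p_x,p_y)=\mathrm{Dir}(f,(x,\bar y),1,\xi)$. If $p_y=0$, return $p_x$. Otherwise put $a=p_y/\|p_y\|$.
> 3. Apply Solve to $g(x,\cdot)$ on the hyperplane $\langle a,y-\bar y\rangle=r$, starting at $\bar y+ra$ with tolerance $r^2$. Write the output as $\bar y+rv$.
> 4. For a given $u$, let $t(u)$ be the minimizer of $t\mapsto g(x+ru,\bar y+rtv)$, found to within $r$ by comparisons.
>    - In models (C) and (P), set $b=(t(e_1),\dots,t(e_m))$.
>    - In model (N), let $u$ be the direction of $\nabla_xg(x,\bar y)$, and let $(n_x,n_y)$ be the direction of $\nabla g(x,\bar y+rv)$. Set
>    $$b=t(u)\,u-\frac{(I-uu^\top)\,n_x}{\langle n_y,v\rangle},$$
>    or $b=0$ if the denominator vanishes.
> 5. Return the direction of $p_x+\|p_y\|b$, or any unit vector if this is zero.

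**The outer loop.** The inputs are an iteration count $T$ and a precision $\xi\in(0,1/(2T)]$.

In the convex case, run LogMD on $\mathcal X$ with the directions $\mathrm{HyperDir}(\cdot,\xi)$.

In the non-convex case, start at $x_0=x_\circ$. Given $x_k$, compute $p_k=\mathrm{HyperDir}(x_k,\xi)$. Form the candidates $x'=x_k-\eta p_k$, where $\eta$ is zero or a power of two in $[\xi/2,1/\xi]$. Pair each candidate with $\mathrm{Solve}(g(x',\cdot),0,\xi^2)$, and let $x_{k+1}$ be the candidate whose outcome the leader prefers.

## 5 Results

Throughout, $K$ denotes a quantity bounded by a universal polynomial in $\ell$, $\kappa$, $\|y^*(x_\circ)\|$ and the following data:

- in the convex case, the Euclidean diameter of $\mathcal X$ and $\max_{\mathcal X}\|\nabla\Phi\|$;
- in the non-convex case, $L$, $1/L$ and $\Delta$.

Its value may change between occurrences.

**Theorem 1.** *Under Assumptions 1 and 2, in each ordinal model the method makes $\mathcal O\big(TW\log^3(Kmd/\xi)\big)$ queries. In model (N), the factor $md$ can be omitted. Moreover:*

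1. *In the convex case, its output $\hat x$ satisfies*
$$\Phi(\hat x)-\min_{\mathcal X}\Phi\le\frac{720L\Theta}{(T+24)^2}+K\xi .$$
2. *In the non-convex case,*
$$\frac1T\sum_{k=0}^{T-1}\|\nabla\Phi(x_k)\|^2\le\frac{8L\Delta}{3T}+K\xi .$$

The precision affects the cost only through a logarithm. The problem-independent choice $\xi=(2T)^{-3}$ makes $K\xi$ a lower-order term, and part 1 then gives the accelerated rate sought in ABO. The proof rests on three propositions.

**Proposition 1.** *Let $\varphi$ be convex and $L$-smooth on $\mathcal X$ in $\|\cdot\|_{\mathcal X}$. Suppose that for each direction $p$ received at a point $w$, there is $c\ge0$ with*
$$|\langle\nabla\varphi(w)-cp,\,u-u'\rangle|\le\delta\qquad\text{for all }u,u'\in\mathcal X .$$
*Then the output of LogMD has error at most $720L\Theta/(T+24)^2+6\delta$.*

**Proposition 2.** *Let $\varphi$ be 1-strongly convex and $\kappa$-smooth on an affine space, with minimizer $y^*$, and let $0<\rho\le1$. Then Solve returns a point within $2\kappa\rho$ of $y^*$. It uses*
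$$\mathcal O\Big(\sqrt\kappa\,\log\frac{2\kappa(1+\|y_0-y^*\|)}{\rho}\Big)$$
*calls to Dir and additional comparisons. Each call has accuracy parameter $\Omega(1/\kappa)$.*

**Proposition 3.** *There is $K_0$, polynomial in $\ell$ and $\kappa$, such that $p=\mathrm{HyperDir}(x,\xi)$ satisfies*
$$\|\nabla\Phi(x)-cp\|\le K_0\,\xi\,(1+\|\nabla\Phi(x)\|)\quad\text{for some }c\ge0 .$$
*The call uses $\mathcal O\big(W\log^2(K_0md(1+\|y^*(x)\|)/\xi)\big)$ queries, with $md$ omitted in model (N).*

The next theorem shows that numerical feedback saves at most logarithmic factors. The output of a method is counted as one of its queries.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $\kappa\ge7$, $T\ge2$ and $\min\{m,d\}\ge(\kappa T)^C\log(m+d)$. Fix a model, and consider any deterministic method that uses its numerical counterpart. For each item below, there is an instance satisfying Assumptions 1 and 2 with $\ell\le(\kappa T)^C$ on which the item holds for each of the first $cTW$ queries $(x,y)$.*

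1. *The set $\mathcal X$ is the Euclidean unit ball, $\Phi$ is convex and 4-smooth on it, and $\Phi(x)-\min_{\mathcal X}\Phi\ge1/(8T^2)$ whenever $x\in\mathcal X$.*
2. *The function $\Phi$ is $C$-smooth on $\mathbb R^m$, $\Phi(0)-\inf\Phi\le12T$, and $\|\nabla\Phi(x)\|\ge4/5$.*

On these instances $K$ is polynomial in $\kappa T$, so an inverse polynomial precision suffices in Theorem 1. After rescaling $f$, the two theorems give the following deterministic complexities in high dimension. They hold up to logarithms, for ordinal and numerical feedback alike.

| Model | Convex, unit ball, error $\varepsilon$ | Non-convex, gradient norm $\varepsilon$ |
|---|---|---|
| (C) | $(m+d\sqrt\kappa)\sqrt{L/\varepsilon}$ | $(m+d\sqrt\kappa)\,L\Delta/\varepsilon^2$ |
| (P) | $(m+\sqrt\kappa)\sqrt{L/\varepsilon}$ | $(m+\sqrt\kappa)\,L\Delta/\varepsilon^2$ |
| (N) | $\sqrt{\kappa L/\varepsilon}$ | $\sqrt\kappa\,L\Delta/\varepsilon^2$ |

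The lower bound in the last row is essentially the nested-chain argument of Chen et al. (2026). For the first row, we make the chains insensitive to small perturbations while keeping exact control of $\Phi$. Each link then costs a number of queries proportional to the dimension.

## 6 Conclusion

For smooth bilevel problems with a strongly convex follower, preferences suffice to attain the optimal deterministic complexity up to logarithms, and no regularity constant has to be known. Three limitations remain. The logarithmic factors are not matched, the lower bounds cover only deterministic methods in high dimension, and the oracles are exact. The complexity under comparisons that become unreliable near indifference is a natural next question.

## A The logarithmic mirror step

*Proof of Proposition 1.* Normalize so that $\varphi(x^*)=\min_{\mathcal X}\varphi=0$. Strong convexity of $h$ gives $\|u-u'\|_{\mathcal X}^2\le2\Theta$ on $\mathcal X$.

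If the routine stops early, then $\varphi(w_k)\le\langle\nabla\varphi(w_k),w_k-x^*\rangle\le\delta$. Otherwise, put

$$
M_k=40L\Theta\tau_k^2+12\delta,\qquad E_k=\varphi(x_k)+\frac{M_k}{12\Theta}D(x^*,z_k).
$$

We prove by induction that

$$
E_k\le M_k/2\qquad\text{and}\qquad\varphi(w_k)\le M_k. \tag{A.1}
$$

The first inequality at $k=T$ is the claim.

**Base case.** The linearization of $\varphi$ at the initial query is at most $0$ at $x^*$. By the choice of $x_0$, it is at most $\delta$ at $x_0$. Hence $\varphi(x_0)\le L\Theta+\delta\le2M_0/5$. Since $w_0=x_0$ and $2/5+1/12<1/2$, both inequalities hold.

**One-step estimates.** Drop the index $k$, and mark the next index by $+$. We have $\tau\le1/4$ and $\tau^+/\tau\ge1-\tau/6$, so

$$
M\ \ge\ M^+\ \ge\ M-\frac\tau3(M-12\delta)\ \ge\ \frac{11}{12}M. \tag{A.2}
$$

Write $F=\varphi(w)$, $A=L\Theta\tau^2$, and $\hat\varphi(u)=F+\langle\nabla\varphi(w),u-w\rangle$. Also put $s=c\langle p,w-z^+\rangle\ge0$ and $\sigma=c\langle p,w-x^*\rangle$. Convexity and the accuracy of $p$ give

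$$
\hat\varphi\le\varphi,\qquad \hat\varphi(z^+)\le F-s+\delta,\qquad \sigma\ge F-\delta. \tag{A.3}
$$

Since $x^+-w=\tau(z^+-z)$, smoothness gives

$$
\varphi(x^+)\le(1-\tau)\varphi(x)+\tau\hat\varphi(z^+)+L\tau^2D(z^+,z). \tag{A.4}
$$

**The potential when $F>\delta$.** In this case $\sigma>0$, so $c>0$ and $s>0$. The optimality condition for $z^+$ is

$$
\Big\langle\nabla h(z^+)-\nabla h(z)+\frac{3\tau\Theta\,cp}{s},\ u-z^+\Big\rangle\ge0\qquad(u\in\mathcal X).
$$

Taking $u=x^*$ and using the three-point identity yields

$$
D(x^*,z^+)\le D(x^*,z)-D(z^+,z)+3\tau\Theta\,(1-\sigma/s). \tag{A.5}
$$

The inequality $t-s\le t^2/(4s)$, together with (A.1) and (A.3), gives

$$
\hat\varphi(z^+)\le\frac{(F-\delta)^2}{4s}+2\delta\le\frac{M\sigma}{4s}+2\delta .
$$

Insert this into (A.4), and add (A.5) multiplied by $M/(12\Theta)\ge L\tau^2$. The terms containing $\sigma/s$ cancel. Using $D\le\Theta$ and (A.2), we obtain

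$$
E^+\le(1-\tau)E+\frac{\tau M}{12}+\frac{\tau M}{4}+2\tau\delta
\le\frac M2-\frac\tau6(M-12\delta)\le\frac{M^+}2 .
$$

**The potential when $F\le\delta$.** The point $w+\tau(z-w)$ is feasible, so its value is nonnegative. Smoothness then implies $\tau\langle\nabla\varphi(w),w-z\rangle\le F+A$. By (A.3), also $\langle\nabla\varphi(w),z^+-w\rangle\le\delta$. Therefore

$$
\varphi(x^+)\le F+\tau\langle\nabla\varphi(w),z^+-z\rangle+A\le3\delta+2A\le M/4 .
$$

It follows that $E^+\le M/4+M/12\le M^+/2$.

**The next query.** We have $w^+=(1-\theta)x+\theta z^+$, where $\theta=1-(1-\tau)(1-\tau^+)\in[\tau,2\tau]$. Moreover,

$$
w^+-w=\tau(z^+-z)+(\theta-\tau)(z^+-x),
$$

so $\|w^+-w\|_{\mathcal X}^2\le2\theta^2\Theta$. Using (A.1), (A.3) and $\theta\le1/2$,

$$
\varphi(w^+)\le(1-\theta)\frac M2+\theta(M+\delta)+4A\le\frac34M+\frac M{10}\le M^+ .
$$

This completes the induction. ∎

## B Analysis of the inner loop

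The following estimator is due to Zhang & Li (2024). We include a proof of the form we need.

**Lemma B.1.** *For $\xi\in(0,1)$, property (1) can be achieved with $\mathcal O(n\log(2n/\xi))$ comparisons or with one direction query.*

*Proof.* Given a direction query, project its answer onto the space in question and normalize. If the projection is zero, take any unit vector and $c=0$.

For comparisons, put $\gamma=\nabla\varphi(y)$, $s=\xi r/(2n^{3/2})$ and $\zeta=\Lambda s$. If $\|u\|^2\le2$, comparing $\varphi(y+su)$ with $\varphi(y)$ certifies either $\langle\gamma,u\rangle\le\zeta$ or $\langle\gamma,u\rangle\ge-\zeta$.

First test the vectors of an orthonormal basis, and flip their signs so that $\gamma_i\ge-\zeta$ for every $i$. Next run a sequential tournament with the tests $e_i-e_j$. Its winner $j$ satisfies $\gamma_i\le\gamma_j+n\zeta$ for every $i$.

For each $i\ne j$, bisect $[t_-,t_+]=[0,1]$ using the tests $e_i-te_j$. This maintains

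$$
t_-\gamma_j-n\zeta\le\gamma_i\le t_+\gamma_j+n\zeta .
$$

Stop when the width is at most $\xi/\sqrt n$, and choose $t_i$ in the final interval. Put $t_j=1$ and $c'=\max\{\gamma_j,0\}$. Then

$$
|\gamma_i-c't_i|\le\xi\|\gamma\|/\sqrt n+(n+1)\zeta\qquad\text{for all }i.
$$

Normalizing $(t_1,\dots,t_n)$ proves (1). ∎

We will use the following elementary fact. If $p$ is a unit vector, $c\ge0$ and $\|\gamma-cp\|\le\delta$, then

$$
\langle\gamma,p\rangle\ge c-\delta\ge\|\gamma\|-2\delta. \tag{B.1}
$$

*Proof of Proposition 2.* We first analyze the test. Let $\gamma=\nabla\varphi(y)$.

If $(y,\rho)$ passes, smoothness gives $\langle\gamma,p\rangle\le\kappa\rho/2$. By (1) and (B.1), $\langle\gamma,p\rangle\ge(\|\gamma\|-\kappa\rho)/2$. Thus $\|y-y^*\|\le\|\gamma\|\le2\kappa\rho$, which proves the accuracy claim.

Conversely, if $\|y-y^*\|\le\rho/(2\kappa)$, then $\|\gamma\|\le\rho/2$. Strong convexity gives $\varphi(y-\rho p)\ge\varphi(y)-\rho\|\gamma\|+\rho^2/2\ge\varphi(y)$, so the test passes. In particular,

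$$
\|y_0-y^*\|\le2\kappa\rho_0,\qquad\rho_0\le1+4\kappa\|y_0-y^*\| .
$$

Now suppose $S^2\ge12000\kappa$. The first ball contains $y^*$. On any ball of radius $r$ containing $y^*$, we have $\|\nabla\varphi\|\le2\kappa r$. Proposition 1 therefore applies with $\delta=6\kappa r^2/S^2$, and the output $y$ satisfies

$$
\tfrac12\|y-y^*\|^2\le1476\,\kappa r^2/S^2\le r^2/8 .
$$

Hence the next ball also contains $y^*$. At the end, $\|y-y^*\|\le\rho/S^2\le\rho/(2\kappa)$, and the test passes.

So only guesses $S=\mathcal O(\sqrt\kappa)$ are tried. Each uses $\mathcal O(S\log(S^4\rho_0/\rho))$ calls, and summing over the guesses proves the count. ∎

## C Analysis of the hypergradient direction

*Proof of Proposition 3.* In the error estimates of this proof, $\mathcal O(\cdot)$ hides polynomials in $\ell$ and $\kappa$. We may assume $\xi\le1/K_0$, since otherwise the error bound holds with $c=0$.

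Proposition 2 gives $\bar y=y^*(x)+\mathcal O(r^2)$. By Assumption 2, for $\|u\|\le1$ and $\|w\|=\mathcal O(1)$,

$$
\begin{aligned}
\nabla_yg(x+ru,\bar y+rw)&=r(B^\top u+Hw)+\mathcal O(r^2),\\
\nabla_xg(x,\bar y+rw)&=\nabla_xg(x,\bar y)+rBw+\mathcal O(r^2).
\end{aligned} \tag{C.1}
$$

Suppose $p_y\ne0$, and define $\lambda,v^*,b^*$ as in (2) using the computed vector $a$. Then $1\le\lambda\le\kappa$, $\|v^*\|\le\sqrt\kappa$ and $\|b^*\|\le\ell$.

**The hyperplane solve.** The point $\bar y+rv^*$ lies in the hyperplane. By (C.1), the inner gradient there is $r\lambda a+\mathcal O(r^2)$, so its tangential part is $\mathcal O(r^2)$. Strong convexity places the constrained minimizer within $\mathcal O(r^2)$ of this point. Proposition 2 then yields

$$
v=v^*+\mathcal O(r).
$$

Also $\langle a,v\rangle=1$, so $\|v\|\ge1$. If $d=1$, the hyperplane is a single point and no solve is needed.

**The scalar searches.** The function $\psi(t)=r^{-2}g(x+ru,\bar y+rtv)$ satisfies $\psi''\ge1$. For $t=\mathcal O(1)$, equations (2) and (C.1) give

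$$
\psi'(t)=\langle Bv^*,u\rangle+t\lambda+\mathcal O(r)=\lambda\big(t-\langle b^*,u\rangle\big)+\mathcal O(r).
$$

Evaluating at $t=\langle b^*,u\rangle$ and using $\psi''\ge1$ shows that

$$
t(u)=\langle b^*,u\rangle+\mathcal O(r). \tag{C.2}
$$

The differences $\psi((j+1)r)-\psi(jr)$ increase with the integer $j$. Doubling and bisection therefore locate the minimizer to within $r$ using a number of comparisons of order $\log(K_0/r)$.

**Recovering $b^*$.** In models (C) and (P), equation (C.2) gives $\|b-b^*\|=\mathcal O(\sqrt m\,r)=\mathcal O(\xi)$.

In model (N), let $P=I-uu^\top$. This projection annihilates $\nabla_xg(x,\bar y)$ exactly, however large that vector is. Thus (C.1) gives

$$
P\nabla_xg(x,\bar y+rv)=rPBv^*+\mathcal O(r^2),\qquad
\langle\nabla_yg(x,\bar y+rv),v\rangle=r\lambda+\mathcal O(r^2).
$$

For large enough $K_0$, the second quantity is at least $r/2$. The unknown scale of $(n_x,n_y)$ cancels in the ratio, so

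$$
-Pn_x/\langle n_y,v\rangle=Pb^*+\mathcal O(r).
$$

Equation (C.2) supplies the component along $u$. Again $b=b^*+\mathcal O(\xi)$.

**Assembling the direction.** Put $G=1+\|\nabla\Phi(x)\|$. Assumption 1 and (HyperGrad) imply $\|\nabla f(x,\bar y)\|=\mathcal O(G)$. By (1), there is $c\ge0$ with $c=\mathcal O(G)$ and

$$
c\,(p_x,p_y)=\nabla f(x,y^*(x))+\mathcal O(\xi G).
$$

Consequently,

$$
c\,(p_x+\|p_y\|b)=c\,(p_x-BH^{-1}p_y)+\mathcal O(\xi G)=\nabla\Phi(x)+\mathcal O(\xi G).
$$

The same conclusion holds for $cp_x$ when $p_y=0$. Normalization only changes $c$.

The routine uses two inner solves and one call to Dir for $f$. It also uses either $m$ scalar searches, or one scalar search and two direction queries. Lemma B.1 and Proposition 2 give the stated cost, for any $\xi\le1/2$. ∎

## D Analysis of the outer loop

*Proof of Theorem 1.* In the convex case, Proposition 3 verifies the hypothesis of Proposition 1 with

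$$
\delta=K_0\,\xi\,\big(1+\max_{\mathcal X}\|\nabla\Phi\|\big)\operatorname{diam}\mathcal X\le K\xi .
$$

This proves part 1. There are at most $T+1$ calls to HyperDir, and $\|y^*(x)\|\le K$ on $\mathcal X$, which gives the query bound.

In the non-convex case, the leader's cost at each computed outcome is within $2\ell\kappa\xi^2$ of the corresponding value of $\Phi$. Hence

$$
\Phi(x_{k+1})\le\min_\eta\Phi(x_k-\eta p_k)+4\ell\kappa\xi^2, \tag{D.1}
$$

where $\eta$ ranges over the grid. Taking $\eta=0$ shows that $\Phi(x_k)-\inf\Phi\le\Delta+4\ell\kappa$ throughout. Therefore $G_k:=\|\nabla\Phi(x_k)\|\le\sqrt{2L(\Delta+4\ell\kappa)}\le K$. We claim that

$$
G_k^2\le\frac{8L}3\big(\Phi(x_k)-\Phi(x_{k+1})\big)+K\xi. \tag{D.2}
$$

If $\xi\le G_k/L\le1/\xi$, the grid contains some $\eta\in[G_k/(2L),G_k/L]$. Proposition 3, (B.1) and smoothness give

$$
\Phi(x_k-\eta p_k)\le\Phi(x_k)-\eta G_k+\frac{L\eta^2}2+K\xi\le\Phi(x_k)-\frac{3G_k^2}{8L}+K\xi ,
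$$

and (D.2) follows from (D.1).

If $G_k/L<\xi$, then $G_k^2\le K\xi$. If $G_k/L>1/\xi$, then $G_k^2\le\xi G_k^3/L\le K\xi$. In both cases, (D.2) follows from (D.1) with $\eta=0$.

Summing (D.2) proves part 2. Every candidate lies within $\xi^{-2}$ of $x_\circ$, so its best response has norm at most $K\xi^{-2}$. Each iteration uses one call to HyperDir and $\mathcal O(\log(1/\xi))$ further inner solves and comparisons. This gives the query bound. ∎

## E Lower bounds

We prove Theorem 2 with a resisting oracle (Nemirovski & Yudin, 1983). The use of nearly orthogonal hidden vectors and a bounded change of variables follows Carmon et al. (2020).

### E.1 The outer chains

Put $\zeta=T^{-3/2}/8$. In the convex case let $R=1$ and $\nu=0$. In the non-convex case let $R=120\sqrt T$ and $\nu=1/10$.

For $0<\eta\le\zeta$, choose a smooth even function $q_\eta$ with $q_\eta(0)=0$, $0\le q_\eta''\le1$ and $|q_\eta'''|=\mathcal O(1/\eta)$. Require that $q_\eta''=0$ on $[0,2\eta]\cup[2R+1,\infty)$ and $q_\eta''=1$ on $[3\eta,2R]$. Then

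$$
q_\eta=0\text{ on }[-2\eta,2\eta],\qquad|q_\eta'|\le2R+1,\qquad|q_\eta'(t)-t|\le3\eta\ \text{ for }|t|\le2R .
$$

Fix a smooth function $\chi$ with $0\le\chi'\le1$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. The radial map $\pi_R(z)=R\chi(\|z\|/R)\,z/\|z\|$ is the identity on the ball of radius $R$. It satisfies $\|\pi_R\|\le2R$ and $\|D\pi_R\|\le1$. Its second and third derivatives are bounded by $C_0/R$ and $C_0/R^2$, for a universal $C_0\ge1$.

For orthonormal vectors $u_1,\dots,u_T\in\mathbb R^m$, put $s_j=\langle u_j,\pi_R(x)\rangle$. Our instances will have

$$
\Phi(x)=F(s)+\nu\|x\|^2,\qquad F(s)=\psi_0(s_1)+\sum_{j=1}^{T-1}\psi(s_j,s_{j+1}), \tag{E.1}
$$

where $\psi$ vanishes on $[-\zeta,\zeta]^2$. We now choose $F$ so that $|s_T|\le\zeta$ implies the conclusions of Theorem 2.

**Convex case.** Take $\psi_0(b)=q_\zeta(b-T^{-1/2})$ and $\psi(a,b)=q_\zeta(b-a)$. On the unit ball, $\Phi$ is convex and 4-smooth. It attains its minimum $0$ at $T^{-1/2}\sum_ju_j$. If $|s_T|\le\zeta$, Jensen's inequality gives

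$$
F(s)\ge Tq_\zeta\Big(\frac{s_T-T^{-1/2}}T\Big)\ge Tq_\zeta(7\zeta)\ge8T\zeta^2=\frac1{8T^2}.
$$

**Non-convex case.** Take for $F$ the function $\bar f_T$ of Carmon et al. (2020, Lemmas 1–3). It has the form (E.1), with fixed smooth functions $\psi_0,\psi$ that have bounded derivatives, and $\psi(a,b)=0$ for $|a|\le1/2$. It also has the following properties:

- $F(0)-\inf F\le12T$ and $\|\nabla F\|\le23\sqrt T$.
- $\nabla F$ is Lipschitz with a universal constant.
- If $|s_T|<1$, some index $j$ satisfies $|s_j|<1$ and $|\partial_jF(s)|>1$.

By the chain rule and the choice of $R$, $\Phi$ has a universal smoothness constant. Also $\Phi(0)-\inf\Phi\le12T$.

Suppose $|s_T|\le\zeta$. If $\|x\|\le R$, then $|\langle u_j,\nabla\Phi(x)\rangle|\ge1-1/5$ for the index $j$ above. If $\|x\|>R$, then $\|\nabla\Phi(x)\|\ge R/5-23\sqrt T\ge1$.

### E.2 Inserting the follower

Let $n=\lfloor\sqrt{\kappa/7}\rfloor$ and $\eta=\zeta/(32n^3)$. For $t\in\mathbb R$, let $w(t)\in\mathbb R^n$ minimize

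$$
\|w\|^2+n^2\sum_{i=1}^nq_\eta(w_i-w_{i-1}),\qquad w_0=t, \tag{E.2}
$$

and put $\alpha(t)=w_n(t)$. Implicit differentiation bounds $\alpha'$ and $\alpha''$ by polynomials in $n$ and $1/\eta$.

**Lemma E.1.** *There is $\theta\in[1/8,1]$ such that $|\alpha(t)-\theta t|\le3n^3\eta$ whenever $|t|\le2R$.*

*Proof.* Replace $q_\eta(z)$ by $z^2/2$. The minimizer becomes $t\omega$, where $\omega_0=1$ and

$$
n^2(\omega_{i-1}-\omega_i)=2\sum_{j=i}^n\omega_j .
$$

If $\omega_n\le0$, backward induction would give $\omega_0\le0$. Hence $\omega$ is positive and decreasing, and $\omega_{i-1}\le(1+2/n)\omega_i$. Thus $\theta:=\omega_n\ge e^{-2}>1/8$.

At $t\omega$, each partial derivative of (E.2) has magnitude at most $6n^2\eta$. Since (E.2) is 2-strongly convex, $\|w(t)-t\omega\|\le3n^{5/2}\eta$. ∎

Put $G=2n^2(2R+1)\sqrt{Tn}$ and $R'=C_0G$. For orthonormal vectors $v_{j,i}\in\mathbb R^d$, with $1\le j<T$ and $1\le i\le n$, set

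$$
w_{j,0}=s_j,\qquad w_{j,i}=\langle v_{j,i},\pi_{R'}(y)\rangle,\qquad
\hat s_j=s_j+\frac{w_{j,n}-\alpha(s_j)}{\theta}.
$$

Define

$$
\begin{aligned}
g(x,y)&=\|y\|^2+n^2\sum_{j=1}^{T-1}\sum_{i=1}^nq_\eta(w_{j,i}-w_{j,i-1}),\\
f(x,y)&=\psi_0(s_1)+\sum_{j=1}^{T-1}\psi(\hat s_j,s_{j+1})+\nu\|x\|^2 .
\end{aligned}
$$

**Regularity.** As a function of the $w_{j,i}$ with $i\ge1$, the sum in $g$ has gradient norm at most $G$ and Hessian between $0$ and $4n^2I$. The second derivative of $\pi_{R'}$ contributes at most $C_0G/R'=1$. Hence

$$
I\preceq\nabla^2_{yy}g\preceq(3+4n^2)I\preceq\kappa I .
$$

The quantities $n,R,R',1/\eta$ are polynomial in $\kappa T$, and the derivative bounds above do not depend on $m$ or $d$. The chain rule therefore gives Assumptions 1 and 2 with $\ell\le(\kappa T)^C$.

**The outer objective.** Consider $y=\sum_{j,i}w_i(s_j)v_{j,i}$. The stationarity equations of (E.2) give $\|y\|\le G/2<R'$. The map $\pi_{R'}$ is the identity near this point, so $y$ is stationary for $g(x,\cdot)$ and equals $y^*(x)$. At this point $\hat s_j=s_j$, so (E.1) holds exactly.

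### E.3 The adversary

Order the hidden vectors as

$$
u_1,\ v_{1,1},\dots,v_{1,n},\ u_2,\ v_{2,1},\dots,v_{T-1,n},\ u_T .
$$

Let $z_1,z_2,\dots$ be the corresponding coordinates $s_j$ and $w_{j,i}$.

Each $q_\eta$ term of $g$ links two consecutive coordinates and vanishes when both are at most $\eta$ in magnitude. The term $\psi(\hat s_j,s_{j+1})$ behaves in the same way for the pair $w_{j,n},s_{j+1}$, whatever the value of the earlier coordinate $s_j$. Indeed, if $|w_{j,n}|\le\eta$, then Lemma E.1 gives

$$
|\hat s_j|\le8(3n^3+1)\eta\le\zeta .
$$

The gradients of these terms vanish as well. We obtain the following property.

> **Truncation.** If $|z_i|\le\eta$ for all $i\ge k$, then deleting every link that starts at an index at least $k$ changes neither the values nor the gradients of $f$ and $g$. The remaining terms involve only $z_1,\dots,z_k$, $\|x\|^2$ and $\|y\|^2$.

**Exact values.** Use one phase for each hidden vector. A phase lasts $\lfloor m/4\rfloor$ queries for a vector in $\mathbb R^m$, and $\lfloor d/4\rfloor$ queries for a vector in $\mathbb R^d$.

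During phase $k$, the first $k-1$ vectors are already fixed. Answer each query using the truncated functions with $z_k=0$. At the end of the phase, choose the $k$-th unit vector so that:

1. it is orthogonal to the earlier hidden vectors in its space, and to the relevant component of every query of this phase;
2. it gives $|z_k|\le\eta$ at every query of every earlier phase.

Such a vector exists. Condition 1 leaves a subspace of dimension at least $\min\{m,d\}/2$. All transformed queries have norm at most $2R'$. By concentration on the sphere, a uniform unit vector in this subspace violates condition 2 at a given query with probability at most

$$
2\exp\Big(-\frac{\min\{m,d\}\,\eta^2}{16R'^2}\Big).
$$

There are at most $Tn(m+d)$ queries. For large enough $C$, the dimension assumption makes the union bound smaller than one.

Once all vectors are fixed, every query of phase $k$ has $z_k=0$, because the maps $\pi$ are radial. It also has $|z_i|\le\eta$ for all $i>k$. By truncation, all answers agree with the final instance. The method is deterministic, so it makes exactly these queries on that instance. All of them satisfy $|s_T|\le\eta\le\zeta$, and their number is

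$$
T\lfloor m/4\rfloor+(T-1)n\lfloor d/4\rfloor=\Omega\big(T(m+d\sqrt\kappa)\big).
$$

Section E.1 now proves the theorem for model (C).

**Full gradients.** Let each phase consist of a single query, and choose its hidden vector before answering. The truncated values and gradients are then known, and the same consistency argument applies. This covers $T+(T-1)n=\Omega(T\sqrt\kappa)$ queries and proves the theorem for model (N).

**Partial gradients.** The bound $\Omega(T\sqrt\kappa)$ also holds for this weaker oracle. For the remaining term, take

$$
g(x,y)=\tfrac12\|y-F(s)e_1\|^2,\qquad f(x,y)=y_1+\nu\|x\|^2 .
$$

This pair satisfies the assumptions and (E.1). The answers $f,g,\nabla f,\nabla_yg$ are determined by the query and the single number $F(s)$. Apply the exact-value adversary to $F$, with hidden vectors $u_1,\dots,u_T$ only. It keeps $|s_T|\le\zeta$ for $T\lfloor m/4\rfloor$ queries. The larger of the two bounds is $\Omega(T(m+\sqrt\kappa))$, which proves the theorem for model (P). ∎
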